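\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bS}{\boldsymbol{\Sigma}_{\epsilon}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
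\newcommand{\LGC}{\mathcal{T}_{y\mapsto x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Reliable Identification of\\ Granger Causality via the LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Granger causality is detected by comparing the prediction errors of two nested autoregressive models. Das and Babadi showed that this comparison remains reliable when both models are fitted by the LASSO: for a Gaussian process of order $p$ with $k$ active coefficients and $n$ samples, a threshold separates the null hypothesis from effects of squared size proportional to $k\log(2p)/n$. Their proof uses a restricted eigenvalue theorem, a non-sparse surrogate for the misspecified model, and a separate consistency analysis for each fit. In this work, we give a short, self-contained proof that needs none of these. One lower bound on the penalized loss, applied at two penalty levels, controls both fits under both hypotheses. All constants are explicit and involve the process only through upper and lower bounds on its spectrum. As a by-product, we remove a factor of at least $p^2$ that is implicit in the original sampling requirement.
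\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{eciding} whether the past of one time series helps to forecast another is a basic task in econometrics, neuroscience and genomics. In the framework of Granger \cite{granger} and Geweke \cite{geweke}, one predicts $x_t$ with the past of $y_t$ (the \emph{full} model) and without it (the \emph{reduced} model). A Granger causal (GC) influence is declared when the second prediction is markedly worse than the first.

When many lags are included, least squares over-fits, and it is natural to replace it by the LASSO \cite{tibshirani}. Estimation guarantees for sparse autoregressions were obtained by Basu and Michailidis \cite{basu} and by Kazemipour et al.\ \cite{kazemipour}, among others. Das and Babadi \cite{das} carried this theory over to testing. They formed the LASSO-based GC (LGC) statistic from the residuals of the two fits, and their main theorem gives a non-asymptotic guarantee for thresholding it.

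The proof in \cite{das}, which is the only one we know of, first shows that each fit is close to a target parameter. Under the alternative the reduced model is misspecified, so its target is a surrogate, the best linear predictor from the past of $x_t$ alone. This surrogate need not be sparse. The proof therefore combines the restricted eigenvalue, deviation and consistency results of \cite{basu} with a second consistency analysis for weakly sparse targets in the manner of \cite{negahban}, a second deviation bound, and a concentration bound for the loss of the surrogate.

In this paper, we bound the two losses directly, without showing that either fit is close to a target. We prove that the true parameter nearly minimizes the penalized loss at \emph{every} sufficiently large penalty level, and that the reduced model falls behind by an amount proportional to the squared effect size. The penalized loss is affine in the penalty level. Hence, by using this fact once above and once below the level at which the LASSO is run, we obtain upper and lower bounds on the unpenalized loss.

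The two probabilistic inputs adapt known ideas, and both are proved here in full. The first is an inexact dual certificate, as in the work of Gross \cite{gross} and Cand\`es and Plan \cite{candes}. We precondition it by an inverse covariance, as is done by Kueng and Gross \cite{kueng} and in de-biasing \cite{vdg}. The second is a union bound over a lattice followed by unbiased random rounding. This form of Maurey's argument comes from the work of Barron and co-authors on $\ell_1$ penalties \cite{barron,chatterjee}. We also use the observation that the variance of the response bounds the norm of the true parameter, which appears in \cite{foygel}. The final passage from loss bounds to a threshold follows \cite{das}. Our contribution is to combine these tools through the two penalty levels, and to construct a certificate suited to lagged regressors.

Section~\ref{sec:background} sets up the testing problem. The theorem and its proof are in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} concludes. The appendices prove the supporting statements.

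\section{Background and Problem Formulation}\label{sec:background}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For $\bh\in\mathbb{R}^n$ we put $\|\bh\|_n:=\|\bh\|/\sqrt n$. The vector $\bv_S$ is the restriction of $\bv$ to an index set $S$, and $\be_j$ is the $j$th coordinate vector. Extreme eigenvalues are denoted by $\Lambda_{\min}$ and $\Lambda_{\max}$.

\subsection{The Bivariate Autoregressive Model}
We observe $\bz_t=[x_t,y_t]^\top$ for $-p+1\le t\le n$, where
\begin{equation}\label{eq:var}
\bz_t=\bA_1\bz_{t-1}+\dots+\bA_p\bz_{t-p}+[\epsilon_t,\epsilon_t']^\top .
\end{equation}
The first coordinate of \eqref{eq:var}, for $1\le t\le n$, is the regression
\begin{equation*}
\mathbf{x}=\bX\bth^*+\beps ,
\end{equation*}
in which row $t$ of $\bX$ is $(x_{t-1},\dots,x_{t-p},y_{t-1},\dots,y_{t-p})$. We split $\bth=[\bth_{(1)};\bth_{(2)}]\in\mathbb{R}^{2p}$ into the coefficients of the lags of $x$ and of $y$. The null hypothesis of no GC influence from $y$ to $x$ is $\bth^*_{(2)}=\mathbf{0}$.

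\subsection{The LASSO-based GC Statistic}
Let $\ell(\bth):=\|\mathbf{x}-\bX\bth\|_n^2$. The full model is $\mathbb{R}^{2p}$, and the reduced model is the subspace $\{\bth_{(2)}=\mathbf{0}\}$. Their LASSO fits are
\begin{equation}\label{eq:lasso}
\begin{aligned}
\widehat\bth_F&\in\argmin_{\bth}\ \ell(\bth)+\lambda_n\|\bth\|_1,\\
\widehat\bth_R&\in\argmin_{\bth:\,\bth_{(2)}=\mathbf{0}}\ \ell(\bth)+\lambda_n\|\bth\|_1,
\end{aligned}
\end{equation}
and the LGC statistic of \cite{das} is
\begin{equation}\label{eq:lgc}
\LGC:=\frac{\ell(\widehat\bth_R)-\ell(\widehat\bth_F)}{\ell(\widehat\bth_F)} .
\end{equation}
Our bounds hold for every choice of the minimizers.

\section{Theoretical Results}\label{sec:theory}
We first recall the assumptions of \cite{das} and record the consequences that we need. We then prove the theorem and compare it with its original form.

\subsection{Key Assumptions and Their Implications}
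\begin{assum}\label{as:stable}
The noise vectors in \eqref{eq:var} are i.i.d.\ $\mathcal{N}(\mathbf{0},\bS)$ with $\bS$ positive definite. The matrix $\bA(z):=\bI-\sum_j\bA_jz^j$ is invertible for $|z|\le1$, and the data come from the stationary solution of \eqref{eq:var}.
\end{assum}
\begin{assum}\label{as:sparse}
The support $S$ of $\bth^*$ has at most $k$ elements, where $1\le k\le 2p$.
\end{assum}

Under Assumption~\ref{as:stable}, the process is centered Gaussian, and $\epsilon_t$ is independent of the samples before time $t$. Its spectral density $\mathbf{F}$ is given by $2\pi\mathbf{F}(\omega)=\bA^{-1}(e^{-i\omega})\bS\bA^{-H}(e^{-i\omega})$. Hence there are numbers $0<m\le M$ with
\begin{equation}\label{eq:spec}
m\bI\preceq2\pi\mathbf{F}(\omega)\preceq M\bI\quad\text{for all }\omega .
\end{equation}
Indeed, let $\mu_{\min}(\bA)$ and $\mu_{\max}(\bA)$ be the extreme eigenvalues of $\bA^H(z)\bA(z)$ over $|z|=1$. Then one may take
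\begin{equation*}
m=\frac{\Lambda_{\min}(\bS)}{\mu_{\max}(\bA)},\qquad
M=\frac{\Lambda_{\max}(\bS)}{\mu_{\min}(\bA)} .
\end{equation*}
Thus \eqref{eq:spec} is not an extra assumption. We put $\kappa:=M/m\ge1$.

Stack all the samples in one vector $\bz\in\mathbb{R}^{2(n+p)}$, with covariance $\bG$. The variance of $\sum_t\mathbf{c}_t^\top\bz_t$ is $\int_{-\pi}^{\pi}\widehat{\mathbf{c}}^H\mathbf{F}\,\widehat{\mathbf{c}}\,d\omega$, where $\widehat{\mathbf{c}}(\omega)=\sum_t\mathbf{c}_te^{-it\omega}$. Parseval's identity therefore gives the standard bound \cite[Proposition 2.3]{basu}
\begin{equation}\label{eq:gamma}
m\bI\preceq\bG\preceq M\bI .
\end{equation}
Let $\sigma^2:=\var(\epsilon_t)$. The variable $\epsilon_t$ is a linear combination of the samples with coefficients $(1,-\bth^*)$. Also, $\sigma^2\le\var(x_t)$ because $\epsilon_t$ is independent of the past. So \eqref{eq:gamma} yields
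\begin{equation}\label{eq:sigma}
m\big(1+\|\bth^*\|^2\big)\le\sigma^2\le M .
\end{equation}
In particular,
\begin{equation}\label{eq:norm}
\|\bth^*\|\le\sqrt\kappa,\qquad\|\bth^*\|_1\le\sqrt{\kappa k}.
\end{equation}

\subsection{Main Theoretical Result}
\begin{thm}[Main Theorem]\label{thm:main}
Fix $0<m\le M$, any $d\ge1$, and any $\mathscr{A}\ge300\,\kappa M\sqrt{d+2}$. Put
\begin{align*}
\lambda_n&:=4\mathscr{A}\sqrt{\log(2p)/n},&
\tau&:=150\,\kappa^2k\lambda_n^2/M^2,\\
\mathscr{B}&:=\kappa^3(400\mathscr{A}/M)^2,&
\mathscr{D}&:=\kappa^2(64\mathscr{A}/M)^2,
\end{align*}
and let $n\ge\mathscr{D}k\log(2p)$. For every process satisfying Assumptions \ref{as:stable} and \ref{as:sparse} with the bounds \eqref{eq:spec}, the following holds with probability at least $1-9(2p)^{-d}$:
\begin{align*}
\LGC&<\tau&&\text{if }\ \bth^*_{(2)}=\mathbf{0},\\
\LGC&>\tau&&\text{if }\ \|\bth^*_{(2)}\|^2\ge\mathscr{B}k\log(2p)/n .
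\end{align*}
\end{thm}

The threshold $\tau$ is deterministic, and the two error probabilities add up to at most $9/p^d$. This gives \cite[Theorem 1]{das}: in the notation used there, $\mathscr{C}''=\mathscr{D}''=\mathscr{D}$, $K_2=9$ and $\bar d=d$, and the further failure term $K_1e^{-n\bar c}$ is not needed.

\begin{proof}
We reduce the claim to a two-sided bound on the loss of a LASSO fit, derive that bound from two conditions on the data, and then add up the failure probabilities.

Dividing the data by $\sqrt M$ and $\lambda_n$ by $M$ changes neither $\bth^*$, nor the fits, nor $\LGC$. So we take $M=1$ and $m=1/\kappa$, here and in the appendices. Write $\lambda:=\lambda_n$ and
\begin{equation*}
L:=(d+2)\log(2p),\quad\delta:=\sqrt{L/n},\quad\Delta:=\kappa k\lambda^2 .
\end{equation*}
The hypotheses on $\mathscr{A}$ and $n$ give
\begin{equation}\label{eq:scales}
\lambda\ge1200\kappa\delta,\quad
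\Delta\le\frac{1}{256\kappa},\quad
r:=\delta\sqrt{\kappa k}\le\frac1{12},
\end{equation}
the last because $r\le\sqrt\Delta$. The threshold is $\tau=150\kappa\Delta$, and the alternative reads $\|\bth^*_{(2)}\|^2\ge10^4\kappa^2\Delta$. Define the excess loss and the excess penalty by
\begin{equation*}
\cE(\bth):=\ell(\bth)-\ell(\bth^*),\qquad
\cP(\bth):=\|\bth\|_1-\|\bth^*\|_1 .
\end{equation*}
To treat the two models together, let $\beta$ be the distance from $\bth^*$ to the model under consideration. Thus $\beta=0$ for the full model and $\beta=\|\bth^*_{(2)}\|$ for the reduced model.

\smallskip\noindent\textbf{Step 1.}
Suppose that
\begin{equation}\label{eq:chi}
|\ell(\bth^*)-\sigma^2|\le\sigma^2/5,
\end{equation}
and that the fit $\widehat\bth$ of each model satisfies
\begin{equation}\label{eq:twosided}
\frac{\beta^2}{32\kappa}-\Delta\le\cE(\widehat\bth)\le6\beta^2+65\Delta .
\end{equation}
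By \eqref{eq:sigma} we have $1/\kappa\le\sigma^2\le1$. With \eqref{eq:scales}, this places the denominator of \eqref{eq:lgc} between $1/(2\kappa)$ and $3/2$.

Under the null, $\beta=0$ for both models. The numerator is at most $66\Delta$, so $\LGC\le132\kappa\Delta<\tau$. Under the alternative, the numerator is at least $10^4\kappa\Delta/32-66\Delta\ge246\kappa\Delta$, so $\LGC\ge164\kappa\Delta>\tau$.

\smallskip\noindent\textbf{Step 2.}
Let $\bs:=\operatorname{sign}(\bth^*)$, which vanishes outside $S$. Let $\mathcal{W}$ consist of the nonzero vectors among
\begin{equation*}
\be_1,\dots,\be_{2p},\quad\bs,\quad[\mathbf{0};\bth^*_{(2)}],
\end{equation*}
each scaled to unit length. These are at most $2p+2$ deterministic vectors, each with at most $k$ nonzero entries. Define also
\begin{equation*}
\rho(\bv):=\|\bv_{S^c}\|_1+\|\bv_S\|_1/k .
\end{equation*}
We derive \eqref{eq:twosided} from the following two conditions.

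\begin{cond}[Design condition]\label{c:design}
For all $\bw\in\mathcal{W}$ and $\bv\in\mathbb{R}^{2p}$, we have $\|\bX\bw\|_n^2\le2$ and
\begin{equation*}
|\bw^\top\bv|\le N(\bv):=\sqrt{2\kappa}\,\big(\|\bX\bv\|_n+2\delta\|\bv\|_1\big).
\end{equation*}
\end{cond}

\begin{cond}[Noise condition]\label{c:noise}
For all $\bv\in\mathbb{R}^{2p}$,
\begin{equation*}
\tfrac2n|\beps^\top\bX\bv|\le\tfrac12\|\bX\bv\|_n^2+5\delta\rho(\bv)+9k\delta^2 .
\end{equation*}
\end{cond}

The second condition controls the cross term in the identity
\begin{equation}\label{eq:expand}
\cE(\bth^*+\bv)=\|\bX\bv\|_n^2-\tfrac2n\beps^\top\bX\bv .
\end{equation}
Fix one of the two models, with fit $\widehat\bth$, and consider the affine function
\begin{equation*}
f(\nu):=\cE(\widehat\bth)+\nu\,\cP(\widehat\bth).
\end{equation*}
Our goal is to bound $f(0)$. Proposition~\ref{p:lower} (Appendix~\ref{app:loss}) shows that the two conditions imply
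\begin{equation}\label{eq:flower}
f(\nu)\ge\frac{\beta^2}{16\kappa}-16\kappa k\nu^2
\quad\text{for all }\nu\ge12\delta .
\end{equation}

For an upper bound at $\nu=\lambda$, we compare $\widehat\bth$ with the point $\bu$ of the model nearest to $\bth^*$. This is $\bth^*$ for the full model and $[\bth^*_{(1)};\mathbf{0}]$ for the reduced model. In both cases $\cP(\bu)=-\|\bu-\bth^*\|_1$, and $\|\bX(\bu-\bth^*)\|_n^2\le2\beta^2$ by Condition~\ref{c:design}. Using \eqref{eq:lasso}, \eqref{eq:expand}, Condition~\ref{c:noise} and $\rho\le\|\cdot\|_1$, we get
\begin{align}
f(\lambda)&\le\cE(\bu)+\lambda\cP(\bu)\notag\\
&\le3\beta^2+(5\delta-\lambda)\|\bu-\bth^*\|_1+9k\delta^2\notag\\
&\le3\beta^2+\Delta/2 .\label{eq:fupper}
\end{align}

We now extrapolate to $\nu=0$. Taking $\nu=2\lambda$ in \eqref{eq:flower} gives
\begin{equation*}
f(0)=2f(\lambda)-f(2\lambda)\le6\beta^2+65\Delta .
\end{equation*}
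Next let $\eta:=1/(100\kappa)$. By \eqref{eq:scales} we may take $\nu=\eta\lambda$, so
\begin{align*}
(1-\eta)f(0)&=f(\eta\lambda)-\eta f(\lambda)\\
&\ge\Big(\frac1{16}-\frac3{100}\Big)\frac{\beta^2}{\kappa}
-\Big(16\eta^2+\frac\eta2\Big)\Delta\\
&\ge\frac{\beta^2}{32\kappa}-\frac\Delta2 .
\end{align*}
Since $1/2\le1-\eta\le1$, this proves \eqref{eq:twosided}.

\smallskip\noindent\textbf{Step 3.}
By Propositions \ref{p:design} and \ref{p:noise} (Appendix~\ref{app:cond}), both conditions hold outside an event of probability $(2(2p+2)^2+1)e^{-L}$. Moreover, $\ell(\bth^*)=\|\beps\|_n^2$ and $2\delta+2\delta^2\le1/5$. Lemma~\ref{l:chaos} (Appendix~\ref{app:conc}), with $\bg=\beps/\sigma$ and $\bB=\bI$, therefore shows that \eqref{eq:chi} fails with probability at most $2e^{-L}$. The total is at most
\begin{equation*}
\big(2(2p+2)^2+3\big)(2p)^{-d-2}\le9(2p)^{-d}.\qedhere
\end{equation*}
\end{proof}

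\subsection{Discussion of the Results}
\begin{remark}
Condition~\ref{c:design} concerns only $2p+2$ fixed linear functionals, so a finite union bound verifies it. Its error term $\delta\|\bv\|_1$ may look too crude to yield the rate $k\log(2p)/n$. However, for $\bv=\bth-\bth^*$ we have $\|\bv\|_1\le\cP(\bth)+2\sqrt{\kappa k}$ by \eqref{eq:norm}. The first term is absorbed by the penalty. The second contributes $\delta\sqrt{\kappa k}$, whose square already has the required order. This is why no restricted eigenvalue bound is needed.
\end{remark}

\begin{remark}\label{r:order}
The constants of Theorem~\ref{thm:main} do not depend on $p$. In \cite{das}, by contrast, $\mathscr{D}''$ is at least a constant multiple of $\zeta^2$, where
\begin{equation*}
\zeta=54\,\frac{\Lambda_{\max}(\bS)\,\mu_{\max}(\bA)}
{\Lambda_{\min}(\bS)\,\mu_{\min}(\breve{\bA})}
\end{equation*}
and $\breve{\bA}(z)$ is the characteristic polynomial of the companion form of \eqref{eq:var}. The matrix $\breve{\bA}(1)$ maps $p$ stacked copies of a vector $\mathbf{c}\in\mathbb{R}^2$ to $[\bA(1)\mathbf{c};\mathbf{0};\dots;\mathbf{0}]$. Hence $\mu_{\min}(\breve{\bA})\le\mu_{\max}(\bA)/p$ and $\zeta\ge54p$. Once its constants are written out, the original theorem thus requires $n$ to be at least of order $p^2k\log(2p)$. Theorem~\ref{thm:main} also covers $p\gg n$. For example, the process $x_t=\frac12y_{t-p}+\epsilon_t$, $y_t=\epsilon'_t$ with $\bS=\bI$ admits $m=4/9$ and $M=4$ for every $p$.
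\end{remark}

\begin{remark}
As in \cite{das}, the multiplier $\mathscr{A}$ may be any constant above a minimum supplied by the proof. The two minima differ, and we do not claim that ours is always the smaller. Ours contains a factor $\kappa$, which is the price of comparing with $\bu$ instead of a surrogate. The minimum in \cite{das} is at least a multiple of $\Lambda_{\max}(\bS)\|\bth^*_{(2)}\|/\mu_{\min}(\breve{\bA})$, which grows with $p$ by Remark~\ref{r:order}. We have not optimized the numerical constants, and they are not meant as tuning advice.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}
We have proved the separation theorem for the LGC statistic from one lower bound on the penalized loss and the definition of the LASSO. The same computation handles both models under both hypotheses. Its probabilistic inputs are a tail bound for a Gaussian quadratic form and the Gaussian moment generating function. The dependence of the constants on $\kappa$ can likely be improved, and the extension to non-Gaussian noise is left for future work.

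\appendices

\section{Penalized Loss Analysis of the Full and Reduced Models}\label{app:loss}
The appendices use the normalization $M=1$, the notation of the proof of Theorem~\ref{thm:main}, and the bound $r\le1/12$ from \eqref{eq:scales}. The result of this appendix is deterministic.

\begin{prop}[Lower Bound on the Penalized Loss]\label{p:lower}
Suppose that Conditions \ref{c:design} and \ref{c:noise} hold. For either model, every $\bth$ in that model, and every $\nu\ge12\delta$,
\begin{equation*}
\cE(\bth)+\nu\cP(\bth)\ge\frac{\beta^2}{16\kappa}-16\kappa k\nu^2 .
\end{equation*}
\end{prop}
\begin{proof}
Write $\bv:=\bth-\bth^*$, $q:=\|\bX\bv\|_n$ and $N:=N(\bv)$, and drop the argument of $\cE$ and $\cP$. Condition~\ref{c:design} gives
\begin{equation*}
\|\bv\|_\infty\le N,\qquad|\bs^\top\bv|\le\sqrt k\,N,\qquad\beta\le N .
\end{equation*}
The last inequality is trivial for the full model. For the reduced model it holds because $\bv_{(2)}=-\bth^*_{(2)}$.

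Put $U:=\cP+2\sqrt k\,N$. Since $\|\bth_S\|_1\ge\bs^\top\bth=\|\bth^*\|_1+\bs^\top\bv$, we have $\|\bv_{S^c}\|_1\le\cP-\bs^\top\bv$. Therefore
\begin{equation}\label{eq:U}
0\le\rho(\bv)\le\cP-\bs^\top\bv+\|\bv\|_\infty\le U .
\end{equation}
Also, $\|\bv\|_1\le\cP+2\|\bth^*\|_1\le U+2\sqrt{\kappa k}$ by \eqref{eq:norm}, so
\begin{equation}\label{eq:N}
N\le\sqrt{2\kappa}\,(q+2\delta U+4r).
\end{equation}

Let $a:=\sqrt{2\kappa}\,\big(2\nu\sqrt k+\beta/(8\kappa)\big)$. We apply \eqref{eq:expand}, Condition~\ref{c:noise}, \eqref{eq:U} and $\beta\le N$, and then \eqref{eq:N}:
\begin{align*}
&\cE+\nu\cP-\frac{\beta^2}{8\kappa}\\
&\quad\ge\frac{q^2}2+(\nu-5\delta)U-9r^2-\Big(2\nu\sqrt k+\frac{\beta}{8\kappa}\Big)N\\
&\quad\ge\Big(\frac{q^2}2-aq\Big)+(\nu-5\delta-2a\delta)U-(4ar+9r^2).
\end{align*}
The first of these three terms is at least $-a^2/2$. The second is nonnegative, because $r\le1/12$ and $\beta\le\sqrt\kappa$ give
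\begin{equation*}
2a\delta=4\sqrt2\,\nu r+\frac{\sqrt2\,\beta\delta}{4\sqrt\kappa}
\le\frac\nu2+\delta\le\nu-5\delta .
\end{equation*}
For the third, $\nu\ge12\delta$ gives $a\ge24r$, so $4ar+9r^2\le a^2/2$. Hence $\cE+\nu\cP\ge\beta^2/(8\kappa)-a^2$. The claim follows from $a^2\le16\kappa k\nu^2+\beta^2/(16\kappa)$.
\end{proof}

\section{Verification of the Design and Noise Conditions}\label{app:cond}
For the design condition, we seek a vector $\bh$ of moderate norm with $\bX^\top\bh/n$ close to $\bw$. The vector $\bX\bw$ is a filtered version of the data $\bz$. We obtain $\bh$ by applying the same filter to $\bG^{-1}\bz$, whose cross-covariance with $\bz$ is the identity.

\begin{prop}[Design Condition]\label{p:design}
Condition~\ref{c:design} fails with probability at most $2(2p+2)^2e^{-L}$.
\end{prop}
\begin{proof}
Let $\bT_j$ be the $0$--$1$ matrix that selects column $j$ of $\bX$ from $\bz$, so that $\bX\be_j=\bT_j\bz$. No sample is repeated within a column or within a row of $\bX$. Hence $\|\bT_j\|=1$, and $\tr(\bT_i^\top\bT_j)$ equals $n$ if $i=j$ and $0$ otherwise.

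Fix $\bw\in\mathcal{W}$ and put $\bT:=\sum_jw_j\bT_j$. Then
\begin{equation*}
\|\bT\|\le\|\bw\|_1\le\sqrt k,\quad
\|\bT\|_F=\sqrt n,\quad
\tr(\bT_j^\top\bT)=nw_j .
\end{equation*}
Write $\bz=\bG^{1/2}\bg$ with $\bg$ standard Gaussian, and define
\begin{equation*}
\bh:=\bT\bG^{-1}\bz=\bT\bG^{-1/2}\bg .
\end{equation*}
By \eqref{eq:gamma}, $\|\bG^{1/2}\|\le1$ and $\|\bG^{-1/2}\|\le\sqrt\kappa$. We thus have the following $2p+2$ quadratic forms $\bg^\top\bB\bg$, where the last two columns list upper bounds:
\begin{equation*}
\renewcommand{\arraystretch}{1.35}\setlength{\arraycolsep}{3pt}
\begin{array}{c|c|ccc}
\text{form}&\bB&\tr\bB&\|\bB\|_F&\|\bB\|\\\hline
\|\bX\bw\|^2&\bG^{\frac12}\bT^\top\bT\bG^{\frac12}&\le n&\sqrt{kn}&k\\
\|\bh\|^2&\bG^{-\frac12}\bT^\top\bT\bG^{-\frac12}&\le\kappa n&\kappa\sqrt{kn}&\kappa k\\
\be_j^\top\bX^\top\bh&\bG^{\frac12}\bT_j^\top\bT\bG^{-\frac12}&=nw_j&\sqrt{\kappa n}&\sqrt{\kappa k}
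\end{array}
\end{equation*}
Apply Lemma~\ref{l:chaos} to each form, divide by $n$, and use $\delta\sqrt k\le1/12$. Outside an event of probability $2(2p+2)e^{-L}$,
\begin{align*}
\max\big\{\|\bX\bw\|_n^2,\ \|\bh\|_n^2/\kappa\big\}
&\le1+2\delta\sqrt k+2k\delta^2\le2,\\
\|\bX^\top\bh/n-\bw\|_\infty
&\le2\sqrt\kappa\,\delta(1+\delta\sqrt k)\le2\sqrt{2\kappa}\,\delta .
\end{align*}
When these bounds hold, every $\bv$ satisfies
\begin{equation*}
|\bw^\top\bv|\le\|\bh\|_n\|\bX\bv\|_n+\|\bX^\top\bh/n-\bw\|_\infty\|\bv\|_1,
\end{equation*}
and the right side is at most $N(\bv)$. A union bound over $\mathcal{W}$ finishes the proof.
\end{proof}

For the noise condition, we follow the lattice argument of \cite{barron,chatterjee}, giving a smaller weight to the coordinates in $S$.

\begin{prop}[Noise Condition]\label{p:noise}
The probability that Condition~\ref{c:design} holds and Condition~\ref{c:noise} fails is at most $e^{-L}$.
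\end{prop}
\begin{proof}
Put $G(\bv):=\frac2n\beps^\top\bX\bv-\frac12\|\bX\bv\|_n^2$. Row $t$ of $\bX$ is determined by the samples before time $t$, and $\epsilon_t\sim\mathcal{N}(0,\sigma^2)$ is independent of those samples, with $\sigma^2\le1$. Conditioning successively on the past gives, for each fixed $\bv$,
\begin{equation}\label{eq:mgf}
\mathbb{E}\,e^{nG(\bv)/4}
=\mathbb{E}\prod_{t=1}^ne^{\epsilon_t(\bX\bv)_t/2-(\bX\bv)_t^2/8}\le1 .
\end{equation}

We first bound $G$ on the lattice $\delta\mathbb{Z}^{2p}$. For $c>0$ we have $\sum_{i\in\mathbb{Z}}e^{-c|i|}=1+2/(e^c-1)\le1+2/c$. Since $n\delta^2=L$, summing coordinate by coordinate gives
\begin{align*}
\sum_{\bv\in\delta\mathbb{Z}^{2p}}e^{-n\delta\rho(\bv)}
&\le\Big(1+\frac2{e^L-1}\Big)^{2p}\Big(1+\frac{2k}L\Big)^k\\
&\le2(1+2p)^k\le e^{kL}.
\end{align*}
Here we used $e^L\ge(2p)^3$, $L\ge2$ and $k\le2p$. By \eqref{eq:mgf} and Markov's inequality, with probability at least $1-e^{-L}$,
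\begin{equation*}
\sum_{\bv\in\delta\mathbb{Z}^{2p}}e^{nG(\bv)/4-n\delta\rho(\bv)}
\le e^{(k+1)L}\le e^{2kL}.
\end{equation*}
Each term then obeys the same bound, that is,
\begin{equation}\label{eq:lattice}
G(\bv)\le4\delta\rho(\bv)+8k\delta^2
\quad\text{for all }\bv\in\delta\mathbb{Z}^{2p}.
\end{equation}

Now fix data satisfying \eqref{eq:lattice} and Condition~\ref{c:design}, and let $\bv\in\mathbb{R}^{2p}$. Independently for each $j$, round $v_j$ to one of the two adjacent multiples of $\delta$, so that the result $V_j$ has mean $v_j$. Then $\var(V_j)\le\min\{\delta|v_j|,\delta^2\}$. Rounding never crosses zero, so $\mathbb{E}_{\bV}\rho(\bV)=\rho(\bv)$. Since $G$ is quadratic and $\|\bX\be_j\|_n^2\le2$,
\begin{align*}
G(\bv)&=\mathbb{E}_{\bV}G(\bV)+\frac12\sum_j\|\bX\be_j\|_n^2\var(V_j)\\
&\le4\delta\rho(\bv)+8k\delta^2+\delta\|\bv_{S^c}\|_1+k\delta^2\\
&\le5\delta\rho(\bv)+9k\delta^2 .
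\end{align*}
Applying this to $\bv$ and to $-\bv$ gives Condition~\ref{c:noise}.
\end{proof}

\section{A Concentration Inequality}\label{app:conc}
The following bound is standard; the positive semidefinite case is \cite[Lemma 1]{laurent}. We include the usual proof.

\begin{lem}\label{l:chaos}
Let $\bg$ be a standard Gaussian vector, $\bB$ a real square matrix, and $L>0$. With probability at least $1-2e^{-L}$,
\begin{equation*}
|\bg^\top\bB\bg-\tr\bB|\le2\|\bB\|_F\sqrt L+2\|\bB\|L .
\end{equation*}
\end{lem}
\begin{proof}
Symmetrizing $\bB$ preserves the left side and increases neither norm, so assume that $\bB$ is symmetric and nonzero. By rotation invariance, $\bg^\top\bB\bg-\tr\bB$ has the law of $\sum_ib_i(g_i^2-1)$, where the $b_i$ are the eigenvalues of $\bB$. For $|c|<1/2$,
\begin{equation*}
\log\mathbb{E}\,e^{c(g_i^2-1)}=-c-\tfrac12\log(1-2c)\le\frac{c^2}{1-2|c|}.
\end{equation*}
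Hence, for $0<\xi<1/(2\|\bB\|)$, Chernoff's method bounds each of the two tails by
\begin{equation*}
\exp\Big(\frac{\xi^2\|\bB\|_F^2}{1-2\xi\|\bB\|}
-2\xi\big(\|\bB\|_F\sqrt L+\|\bB\|L\big)\Big).
\end{equation*}
At $\xi=\sqrt L/(\|\bB\|_F+2\|\bB\|\sqrt L)$ this equals $e^{-L}$.
\end{proof}

\end{document}
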